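# A One-Square Proof of Safety for Dual Relative Degree Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahati, Cosner, Cohen, Bena and Ames construct control barrier functions (CBFs) for systems with *dual relative degree* by subtracting a scaled tracking Lyapunov function from a CBF for an integrator chain. They prove that the difference is a CBF and certifies safety, provided that the integrator controller has an input-to-state safety margin and the tracking rate satisfies a gain condition. We give a shorter, self-contained proof under the same hypotheses. One chain of three inequalities bounds the barrier margin below by a square, and invariance follows from the sign of a derivative at a minimum. We also show that, for any parameters violating the gain condition, the conclusion fails for a unicycle with drift and slip that meets every other hypothesis.

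## I. Introduction

Control barrier functions (CBFs) [1] reduce the invariance of a set to a pointwise inequality on the input. The difficulty lies in finding a function for which this inequality is feasible. Systematic constructions exist when the dynamics have enough structure, as in strict feedback [2] and partially feedback linearizable [3] systems.

A second family of constructions starts from a reduced-order model (ROM). A CBF is designed for the simple model, and a Lyapunov function for the tracking error is subtracted from it [4]–[6]. Bahati et al. [7] brought this idea to systems with *dual relative degree*, such as unicycles and quadrotors. Their main result [7, Thm. 1] states that the resulting *dual relative degree CBF* (DRD-CBF) is a CBF for the full system and certifies safety. Later work treats disturbances [8], hierarchical and geometric designs [9], [10], and the categorical composition of certificates [11].

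The proof in [7] is already short, and we know of no simpler published proof of this theorem. Its closest predecessor is the proof of [6, Thm. 2], where the same gain condition appears for a fixed tracking controller. The argument of [7] has four stages:

1. Estimate the derivative of the integrator CBF, using the Cauchy–Schwarz inequality and a completed square.
2. Select an input that achieves the Lyapunov decrease.
3. Substitute both into a second chain of estimates.
4. Observe that the gradient is nonzero on the boundary of the safe set, and apply the invariance result [1, Cor. 2].

Related arguments obtain invariance from regular values and Nagumo's theorem [6], [8], or from a comparison property [11].

This note makes two contributions. First, we prove the whole of [7, Thm. 1] with a single estimate and no cited result. The intermediate bound, the Cauchy–Schwarz step, the selection of a tracking input, the boundary regularity and the invariance theorem all drop out. We retain the completion of a square, which is standard in input-to-state safety [12], [13] and is also the algebraic core of [6], [7]. Second, we show that this remaining step loses nothing: the square equals the barrier margin, up to an arbitrarily small constant, at certain states of an explicit system, and the gain condition cannot be relaxed over the class of dual relative degree systems.

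## II. Technical Background

### A. Control Barrier Functions

We study the system:

$$\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf g(\mathbf x)\mathbf u,\qquad \mathbf x\in\mathbb R^n,\quad \mathbf u\in\mathbb R^m, \tag{1}$$

with $\mathbf f$ and $\mathbf g$ locally Lipschitz. For a continuously differentiable ($C^1$) function $h$, write $\dot h(\mathbf x,\mathbf u)=L_{\mathbf f}h(\mathbf x)+L_{\mathbf g}h(\mathbf x)\mathbf u$. The class $\mathcal K^e_\infty$ consists of the increasing homeomorphisms of $\mathbb R$ that fix $0$. Norms are Euclidean.

A controller $\mathbf u=\mathbf k(\mathbf x)$ renders a set *safe* if every closed-loop solution starting in the set stays there for as long as it exists. When $\mathbf k$ is continuous, these solutions are $C^1$.

**Definition 1** (CBF [1], in the strict form of [7]). A $C^1$ function $h:\mathbb R^n\to\mathbb R$ is a *CBF* for (1) if some $\alpha\in\mathcal K^e_\infty$ satisfies:

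$$\sup_{\mathbf u\in\mathbb R^m}\dot h(\mathbf x,\mathbf u)>-\alpha(h(\mathbf x))\qquad\forall\,\mathbf x\in\mathbb R^n. \tag{2}$$

### B. Outputs and Integrator Coordinates

Let $\mathbf y:\mathbb R^n\to\mathbb R^p$ be an output. As in [7], the data are assumed smooth enough for the Lie derivatives of $\mathbf y$ below to exist and be $C^1$. Suppose that:

$$L_{\mathbf g}L_{\mathbf f}^i\mathbf y\equiv\mathbf 0,\qquad 0\le i\le r-2. \tag{3}$$

In the stacked vector $\vec{\mathbf y}=(\mathbf y,L_{\mathbf f}\mathbf y,\dots,L_{\mathbf f}^{r-1}\mathbf y)\in\mathbb R^{pr}$, each block after the first is then the time derivative of the preceding block. Hence:

$$\frac{\mathrm d}{\mathrm dt}\vec{\mathbf y}=\mathbf A\vec{\mathbf y}+\mathbf B\mathbf v,\qquad
\mathbf A=\begin{bmatrix}\mathbf 0&\mathbf I_{p(r-1)}\\ \mathbf 0&\mathbf 0\end{bmatrix},\quad
\mathbf B=\begin{bmatrix}\mathbf 0\\ \mathbf I_p\end{bmatrix}, \tag{4}$$

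where $\mathbf v=L_{\mathbf f}^r\mathbf y+(L_{\mathbf g}L_{\mathbf f}^{r-1}\mathbf y)\mathbf u$. With $\mathbf v$ regarded as a free input, (4) is an integrator chain.

## III. Main Theoretical Contribution

### A. Systems with Dual Relative Degree

This subsection recalls the setting of [7]. Split the input as $\mathbf u=(\mathbf u_1,\mathbf u_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, and split $\mathbf g=[\mathbf g_1\ \ \mathbf g_2]$ accordingly. Abbreviate $\mathbf G:=L_{\mathbf g_1}L_{\mathbf f}^{r-1}\mathbf y$.

**Definition 2** (Dual Relative Degree [7]). System (1) with output $\mathbf y$ has *dual relative degree* $(r,q)$ if (3) holds and, at every state:

$$L_{\mathbf g_2}L_{\mathbf f}^{r-1}\mathbf y=\mathbf 0,\qquad \operatorname{rank}\mathbf G=m_1,\qquad \operatorname{rank}\big(L_{\mathbf g_2}L_{\mathbf f}^{q-1}\mathbf G\big)=m_2. \tag{5}$$

The first condition gives $\mathbf v=L_{\mathbf f}^r\mathbf y+\mathbf G\mathbf u_1$. For an integrator controller $\hat{\mathbf k}:\mathbb R^{pr}\to\mathbb R^p$, the least-squares choice of $\mathbf u_1$ and its residual are:

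$$\mathbf k_1:=\mathbf G^\dagger\big[\hat{\mathbf k}(\vec{\mathbf y})-L_{\mathbf f}^r\mathbf y\big],\qquad
\mathbf e:=L_{\mathbf f}^r\mathbf y+\mathbf G\mathbf k_1-\hat{\mathbf k}(\vec{\mathbf y}), \tag{6}$$

where $\mathbf G^\dagger$ is the left pseudoinverse. By the definition of $\mathbf e$, taking $\mathbf u_1=\mathbf k_1$ gives $\mathbf v=\hat{\mathbf k}+\mathbf e$ for every $\mathbf u_2$.

**Definition 3** (DRD-CBF [7]). Let (1) have dual relative degree $(r,q)$, and let $h_0:\mathbb R^{pr}\to\mathbb R$ be a CBF for (4). Put $\mathbf a:=\big(\frac{\partial h_0}{\partial\vec{\mathbf y}}\mathbf B\big)^{\top}$. Suppose that $C^1$ functions $\hat{\mathbf k}:\mathbb R^{pr}\to\mathbb R^p$ and $V:\mathbb R^n\to\mathbb R_{\ge0}$, and constants $\gamma,\varepsilon,\beta,\lambda,\mu>0$, satisfy everywhere:

$$\frac{\partial h_0}{\partial\vec{\mathbf y}}\big[\mathbf A\vec{\mathbf y}+\mathbf B\hat{\mathbf k}\big]+\gamma h_0>\frac1\varepsilon\|\mathbf a\|^2, \tag{7}$$

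$$\inf_{\mathbf u_2\in\mathbb R^{m_2}}\dot V\big(\mathbf x,(\mathbf k_1,\mathbf u_2)\big)\le-\lambda V, \tag{8}$$

$$V\ge\beta\|\mathbf e\|^2, \tag{9}$$

$$\lambda\ge\gamma+\frac{\varepsilon\mu}{4\beta}. \tag{10}$$

Then the following function is called a *DRD-CBF*:

$$h(\mathbf x):=h_0(\vec{\mathbf y}(\mathbf x))-\frac1\mu V(\mathbf x). \tag{11}$$

Here (7) is the input-to-state safety margin, (8) and (9) say that $V$ is a tracking control Lyapunov function, and (10) is the gain condition.

### B. A Direct Proof for Dual Relative Degree CBFs

The idea is to estimate $\dot h+\gamma h$ as a whole. Conditions (7) and (8)–(10) each supply a quadratic term, and the tracking error supplies exactly their cross term.

**Theorem 1** ([7, Thm. 1]). *Let $h$ be a DRD-CBF for a system (1) with dual relative degree $(r,q)$. Then $h$ is a CBF, with $\alpha(s)=\gamma s$, and:*

$$\mathcal C:=\{\mathbf x\mid h(\mathbf x)\ge0\}\ \subset\ \mathcal C_{\mathbf y}:=\{\mathbf x\mid h_0(\vec{\mathbf y}(\mathbf x))\ge0\}.$$

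*Moreover, $\mathcal C$ is rendered safe by every continuous (in particular, every locally Lipschitz) controller $\mathbf k$ that satisfies, for some $\alpha\in\mathcal K^e_\infty$:*

$$\dot h(\mathbf x,\mathbf k(\mathbf x))\ge-\alpha(h(\mathbf x))\qquad\forall\,\mathbf x\in\mathbb R^n. \tag{12}$$

*Proof.* Fix $\mathbf x$ and restrict the supremum to inputs with $\mathbf u_1=\mathbf k_1$. Then $\mathbf v=\hat{\mathbf k}+\mathbf e$, and $\mathbf u_2$ enters $\dot h$ only through $\dot V$. Therefore:

$$
\begin{aligned}
\sup_{\mathbf u}\dot h+\gamma h
&\ \ge\ \frac{\partial h_0}{\partial\vec{\mathbf y}}\big[\mathbf A\vec{\mathbf y}+\mathbf B\hat{\mathbf k}\big]+\gamma h_0+\mathbf a^\top\mathbf e-\frac1\mu\Big(\inf_{\mathbf u_2}\dot V+\gamma V\Big)\\
&\ >\ \frac1\varepsilon\|\mathbf a\|^2+\mathbf a^\top\mathbf e+\frac{\lambda-\gamma}{\mu}V\\
&\ \ge\ \frac1\varepsilon\|\mathbf a\|^2+\mathbf a^\top\mathbf e+\frac\varepsilon4\|\mathbf e\|^2
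\ =\ \frac1\varepsilon\Big\|\mathbf a+\frac\varepsilon2\mathbf e\Big\|^2 .
\end{aligned} \tag{13}
$$

The second line uses (7) and (8), and remains valid if the infimum is $-\infty$. The third uses (9) and (10). A square is nonnegative, so (2) holds with $\alpha(s)=\gamma s$. The inclusion $\mathcal C\subset\mathcal C_{\mathbf y}$ follows from $V\ge0$.

Now suppose that a closed-loop solution has $h(\mathbf x(0))\ge0>h(\mathbf x(T))$ for some $T>0$. The minimum of $h(\mathbf x(t))$ on $[0,T]$ is negative, so it is attained at some $t^*>0$. Differentiating from the left gives $\dot h\le0$ at $t^*$, whereas (12) gives $\dot h\ge-\alpha(h)>0$ there. This contradiction proves safety. ∎

**Remark 1.** The function (11) and the condition (10) are due to [6], [7], following [4], [5]. The last paragraph of the proof is a classical argument: a barrier inequality that holds *outside* a set gives invariance without any regularity of its boundary. General forms of this principle are given in [14], [15].

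**Remark 2.** The chain (13) proves slightly more than (2), since it retains the square as an explicit margin. The Cauchy–Schwarz step in [7] replaces $\mathbf a^\top\mathbf e$ by $-\|\mathbf a\|\|\mathbf e\|$, and so treats every tracking error as pointing in the least safe direction.

## IV. Case Study: Unicycle with Drift and Slip

The proof of Theorem 1 is complete and does not depend on this section. Here we check that the shorter argument gives nothing away.

Fix any $\gamma,\varepsilon,\beta,\lambda,\mu>0$, and a further constant $\delta>0$. Let $\mathbf b(\theta)=(\cos\theta,\sin\theta)$ and $\mathbf n(\theta)=(-\sin\theta,\cos\theta)$. Consider a unicycle with position $\mathbf y=(y_1,y_2)$, heading $\theta$ and a decaying lateral slip $s$:

$$\dot{\mathbf y}=\mathbf d(\mathbf y)+s\,\mathbf n(\theta)+\mathbf b(\theta)u_1,\qquad \dot\theta=u_2,\qquad \dot s=-\frac\lambda2 s. \tag{14}$$

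The state is $\mathbf x=(y_1,y_2,\theta,s)\in\mathbb R^4$, and the drift is $\mathbf d(\mathbf y)=(0,\ -\gamma y_2+1/\varepsilon+\delta)$. Since $L_{\mathbf g_2}\mathbf y=\mathbf 0$, $\mathbf G=\mathbf b$ and $L_{\mathbf g_2}\mathbf G=\mathbf n$, this system has dual relative degree $(1,1)$.

### A. Safety Specification

Take $h_0(\mathbf y)=y_2$. This is a CBF for the single integrator, with $\mathbf a=(0,1)$, and $\hat{\mathbf k}=\mathbf d$ satisfies (7) because $\delta>0$. Since $\mathbf b^\top\mathbf n=0$, (6) gives $\mathbf k_1=0$ and $\mathbf e=s\,\mathbf n$. The function $V=\beta s^2$ then satisfies (8) and (9) with equality. Thus every requirement of Definition 3 holds, except possibly (10).

For $h=y_2-\beta s^2/\mu$, direct differentiation yields:

$$\dot h+\gamma h=\delta+\frac1\varepsilon+s\cos\theta+u_1\sin\theta+\frac{(\lambda-\gamma)\beta}{\mu}s^2. \tag{15}$$

### B. Sharpness

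At $\theta=0$, no input appears in (15). If (10) holds with equality, the right side of (15) at such states is:

$$\delta+\frac1\varepsilon+s+\frac\varepsilon4s^2=\delta+\frac1\varepsilon\Big\|\mathbf a+\frac\varepsilon2\mathbf e\Big\|^2 .$$

The two ends of (13) therefore differ by exactly $\delta$, which may be arbitrarily small. Below the threshold in (10), the conclusion of the theorem fails.

**Proposition 1.** *Suppose that $\gamma,\varepsilon,\beta,\lambda,\mu>0$ violate (10). For a suitable $\delta>0$, system (14) with the data above meets every other requirement of Definition 3. However, $h$ is not a CBF for any $\alpha\in\mathcal K^e_\infty$, and no continuous controller renders $\mathcal C$ safe.*

*Proof.* Since (10) fails, we may take:

$$\delta:=\frac{2\beta}{\mu\varepsilon^2}\Big(\gamma+\frac{\varepsilon\mu}{4\beta}-\lambda\Big)>0.$$

Let $\mathbf x^*$ be the state with $y_1=\theta=0$, $s=-2/\varepsilon$ and $y_2=\beta s^2/\mu$. Then $h(\mathbf x^*)=0$, and (15) gives, for every input:

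$$\dot h(\mathbf x^*,\mathbf u)=\delta-\frac1\varepsilon+\frac{4\beta(\lambda-\gamma)}{\mu\varepsilon^2}=\delta-2\delta<0.$$

As $\alpha(0)=0$, condition (2) fails at $\mathbf x^*$ for every $\alpha$. Under any continuous controller, every solution starting at $\mathbf x^*$ leaves $\mathcal C$ immediately. ∎

Proposition 1 concerns the class of systems as a whole. For a particular system, (11) may be a CBF even when (10) fails.

## V. Conclusion

Under its original hypotheses, the DRD-CBF theorem of Bahati et al. follows from the single estimate (13) and the sign of a derivative at a minimum. The unicycle example shows that the estimate can be attained to arbitrary accuracy, and that (10) is the weakest condition on the five parameters under which the theorem holds for all dual relative degree systems.
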